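# LIMIT LAWS AND EXACT RATES FOR ANALYTIC STOCHASTIC MATHEMATICAL PROGRAMS WITH VERTICAL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sample average approximation (SAA) of stochastic mathematical programs with vertical complementarity constraints (SMPVCC) without any constraint qualification, error bound or growth condition. We assume that the decision set is compact, convex and semialgebraic, and that the integrands are analytic in the decision variable, with a square integrable bound on a common complex neighborhood. We first prove that, near almost every direction of perturbation, the feasible set, the optimal solution set and the M-stationary set are Lipschitz functions of the direction, uniformly over small step sizes. We deduce that, under iid sampling, the closures of these sets and the optimal value always converge in distribution, to limits which may be random. We then consider the error in the optimal value and the one-sided deviation of each set from its nonempty true counterpart. If such an error tends to zero in probability, then either it vanishes with probability tending to one, or it has a nonzero limit law after multiplication by a rational power of the sample size. Finally, we characterize consistency of the optimal value and show that it is undecidable, even for linear expected constraint functions and a fixed distribution.

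*2020 Mathematics Subject Classification.* Primary: 90C15, 90C31; Secondary: 90C33, 32B20.

*Key words and phrases.* SMPVCC, sample average approximation, limit law, M-stationary point, stratification, undecidability.

## 1. Introduction

Mathematical programs with equilibrium constraints describe decisions that must anticipate the equilibrium of a market, a game or a physical system. Their feasible sets are nonconvex and often degenerate; see [17, 21]. When the equilibrium depends on mean values of random data, one obtains the stochastic mathematical program with vertical complementarity constraints (SMPVCC):

$$
\begin{aligned}
\min\quad & \mathbb E_P[f(z,\xi)]\\
\text{s.t.}\quad & z\in Z,\qquad \min\{\mathbb E_P[F_1(z,\xi)],\dots,\mathbb E_P[F_l(z,\xi)]\}=0 .
\end{aligned}
\tag{1}
$$

Here $Z\subset\mathbb R^n$, the random vector $\xi\in\Xi$ has distribution $P$, each $F_i$ takes values in $\mathbb R^m$, and the minimum in the constraint is componentwise. Sample average approximation (SAA) replaces $P$ by the empirical distribution of $N$ independent and identically distributed (iid) observations. One wants to know whether the result converges, to what, and how fast.

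Birbil et al. [1] analyze the convergence of simulation methods for (1). Following the approach of Römisch [19], Liu et al. [15] and Liu [14] allow general perturbations of $P$. The paper [14], which is our starting point, assumes that all nearby problems are feasible and obey an error bound with a common constant. It obtains Lipschitz estimates for the feasible set and the optimal value. For M-stationary points with bounded multipliers, it obtains upper semicontinuity without a rate.

The classical limit theorems [6, 10, 22] also need regularity. They use a constraint qualification or a fixed feasible set and, for solutions, local uniqueness and conditions of second order type. Degenerate cases are understood for particular structures, including random linear programs [11], likelihood ratios at singular points [4], and analytic statistical models with a fixed parameter set [23]. We know of no general limit theorem for sampled nonconvex constraints without regularity.

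We show that analyticity can replace these conditions. Under Assumption 3.1 below, which concerns only $Z$ and the analyticity and integrability of the data, our contributions are as follows.

- The feasible set, the optimal solution set and the M-stationary set are Lipschitz in the *direction* of the perturbation, uniformly over small step sizes, near almost every direction (Theorems 3.4 and 3.5). The distribution $P$ need not be generic.
- The closures of the three SAA sets and the SAA optimal value converge jointly in distribution. The limits are obtained by approaching (1) along a Gaussian ray (Theorem 4.1). This fails for $C^\infty$ data.
- For the optimal value, and for one-sided deviations from nonempty true sets, consistency implies either asymptotic exactness or a nonzero limit law at a rate $N^{-\alpha}$ with $\alpha$ rational (Theorem 4.2). M-stationary points are covered without any bound on the multipliers.
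- We give a necessary and sufficient condition for consistency of the optimal value of a feasible problem (Corollary 1). No algorithm can decide this property, or the feasibility assumption of [14] (Theorem 5.1).

The limit laws concern iid sampling and do not cover the Voronoi scheme of [14]. We prove that the exponent $\alpha$ exists, but give no formula for it.

Several ideas come from earlier work. Sard-type theorems give regularity for almost all perturbations of tame problems [9], and for all but finitely many perturbations along certain rays [2]. We need constants that stay bounded as the perturbation shrinks to a degenerate problem, and we get them from Thom's stratification condition. Our division of the noise by finitely many analytic functions is related in spirit to the standard form in [23]. Franek and Krčál [5] derive the undecidability of robust solvability of equations from a topological extension problem. Section 5 uses the same kind of argument for perturbations of a distribution.

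Section 2 collects the geometric tools. Section 3 contains the stability analysis, and Section 4 applies it to SAA. Section 5 proves undecidability.

## 2. Preliminaries

For bounded sets $A,A'$, let

$$
\operatorname{dist}_D(A,A'):=\sup_{a\in A}d(a,A'),\qquad
\operatorname{dist}_H(A,A'):=\max\{\operatorname{dist}_D(A,A'),\operatorname{dist}_D(A',A)\}.
$$

We put $\operatorname{dist}_D(\emptyset,A')=0$ and $d(a,\emptyset)=\infty$. Thus $\emptyset$ is an isolated point in the space of compact sets. An infeasible problem has optimal value $+\infty$. We write $Dh$ for the Jacobian of $h$, $T_yY$ for the tangent space of a manifold $Y$, and $\mathcal N_Z$ for the normal cone of a convex set $Z$.

**Definition 2.1.** [13, 14] Consider the deterministic version of (1) with data $(f,F_1,\dots,F_l)$. A feasible point $z$ is *M-stationary* if there are $u_1,\dots,u_l\in\mathbb R^m$ with

$$
0\in\nabla f(z)-\sum_{i=1}^l DF_i(z)^Tu_i+\mathcal N_Z(z),\qquad u_{ij}F_{ij}(z)=0\quad\text{for all }i,j,
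$$

such that $\min(u_{ij},u_{i'j})>0$ or $u_{ij}u_{i'j}=0$ whenever $i\ne i'$ and $F_{ij}(z)=F_{i'j}(z)=0$.

Throughout, *definable* means globally subanalytic; see [3]. Semialgebraic sets are definable. So is the restriction to a compact semialgebraic set of a function analytic near that set. Any set described by a first order formula in definable sets is definable. In particular, closures of definable sets and tangent bundles of definable manifolds are definable.

**Lemma 2.2.** [3] *The following assertions hold.*

(i) *For a definable function $\rho:(0,1)\times A\to\mathbb R$, there is a finite set $\Gamma\subset\mathbb Q$ with the following property. For each $a\in A$, either $\rho(t,a)=0$ for all small $t$, or $\rho(t,a)/t^\gamma$ has a finite nonzero limit as $t\downarrow0$ for some $\gamma\in\Gamma$.*

(ii) *A definable subset of $\mathbb R^d\times\mathbb R^{d'}$ has a finite partition into definable sets whose fibers over $\mathbb R^d$ are connected or empty.*

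(iii) *A definable $C^1$ function on a definable $C^1$ manifold has finitely many critical values.*

(iv) *If $(A_t)_{0<t<1}$ is a definable family of subsets of a compact set, then $\operatorname{cl}A_t$ converges in $\operatorname{dist}_H$ as $t\downarrow0$.*

Part (iv) follows from (i). Either $A_t$ is empty for all small $t$, or the 1-Lipschitz functions $d(\cdot,A_t)$ converge pointwise, and hence uniformly on compact sets.

**Lemma 2.3.** [16, 18] *Let $\Sigma\subset(0,1)\times\mathbb R^{d}$ be definable, let $t$ denote the first coordinate, and let $r\ge2$. There are a finite Whitney stratification $\mathcal W$ of $\operatorname{cl}\Sigma$ by definable $C^r$ manifolds, with $\Sigma$ a union of strata, and a finite partition $\mathcal R$ of $\operatorname{cl}\Sigma\cap\{t=0\}$ into $C^r$ manifolds, such that:*

(i) *for some $t_0>0$, the function $t$ is a submersion on $Y\cap\{0<t<t_0\}$ for every $Y\in\mathcal W$;*

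(ii) *if $y_j\in Y\in\mathcal W$, $t(y_j)>0$, $y_j\to y\in R\in\mathcal R$ and $T_{y_j}Y\cap\ker dt\to\tau$, then $\tau\supset T_yR$;*

(iii) *if a smooth submanifold $E$ is transversal to all strata of $\mathcal W$, then $E\cap\Sigma$ is dense in $E\cap\operatorname{cl}\Sigma$.*

Part (i) follows from Lemma 2.2(iii). For (ii), take a stratification of the function $t$ that satisfies Thom's condition $(a_t)$ and is compatible with $\mathcal W$ and $\{t=0\}$; see [16]. Its strata in $\{t=0\}$ form $\mathcal R$. Part (iii) is a standard consequence of the local triviality of Whitney stratifications [18, §10].

## 3. Stability analysis

Write $\varphi:=(f,F_1,\dots,F_l)$, a map with values in $\mathbb R^s$, where $s=1+lm$. The following assumption is in force throughout Sections 3 and 4.

**Assumption 3.1.** The set $Z$ is nonempty, compact, convex and semialgebraic. There is a bounded convex open set $W\subset\mathbb C^n$, containing $Z$ and invariant under conjugation, to which every $\varphi(\cdot,\xi)$ extends holomorphically. The extension is real on $W\cap\mathbb R^n$, is measurable in $\xi$, and satisfies

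$$
\mathbb E_P\Big[\sup_{z\in W}\|\varphi(z,\xi)\|^2\Big]<\infty .
$$

The condition on $\varphi$ holds if $\Xi$ is compact and $\varphi$ is real analytic near $Z\times\Xi$. It also holds for polynomials in $z$ with square integrable coefficients. Some components of $\varphi$ may be deterministic.

Let $H$ be the separable real Hilbert space of square integrable holomorphic maps $W\to\mathbb C^s$ that are real on $W\cap\mathbb R^n$. Convergence in $H$ implies locally uniform convergence of all derivatives. The map $\varphi(\cdot,\xi)$ is a square integrable random element of $H$. Denote its mean by $\varphi_P$, and the first component of $\varphi_P$ by $f_P$.

Let $b_1,b_2,\dots$ be a maximal orthonormal system of eigenvectors of its covariance operator with eigenvalues $\sigma_i^2>0$, and let $B$ be their closed span. Then $\varphi(\cdot,\xi)-\varphi_P\in B$ almost surely. We suppose $B\neq\{0\}$, since otherwise SAA is exact. Put

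$$
G:=\sum_i\sigma_i\zeta_ib_i ,
$$

where the $\zeta_i$ are independent standard normal variables. The law $\mu$ of $G$ gives positive mass to every nonempty open subset of $B$.

For $g\in B$ and $0<t<1$, consider the deterministic program with data $\varphi_P+tg$. Let

- $\mathcal F_t(g)$ be its feasible set and $\mathcal M_t(g)$ its set of M-stationary points;
- $\mathcal S_t(g)$ be its optimal solution set and $V_t(g)$ its optimal value;
- $\mathcal F_P,\mathcal M_P,\mathcal S_P,V_P$ be the same objects for (1).

These perturbations include changes of the distribution. If $\theta$ is bounded with $\mathbb E_P\theta=0$, then for small $t$ the distribution $(1+t\theta)P$ produces the data $\varphi_P+tg_\theta$, where

$$
g_\theta:=\mathbb E_P[\theta(\xi)(\varphi(\cdot,\xi)-\varphi_P)]\in B. \tag{2}
$$

**Definition 3.2.** A family of sets $T_t(g)$ is *stable at* $g\in B$ if there are $\delta,L>0$ such that

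$$
\operatorname{dist}_H(T_t(g'),T_t(g''))\le L\|g'-g''\|
$$

whenever $0<t<\delta$ and $g',g''\in B$ lie within distance $\delta$ of $g$.

The constants $\delta$ and $L$ must not depend on $t$. To measure errors on small scales, we attach extra coordinates to the sets. An *observable* is a bounded definable map $\omega$ from $(0,1)\times Z\times\mathbb R^s$ to a Euclidean space. For $T_t(g)\subset Z$, put

$$
T^\omega_t(g):=\{(z,\omega(t,z,g(z))):z\in T_t(g)\}.
$$

Stability of $T^\omega$ implies stability of $T$.

### 3.1. Feasible points and M-stationary points

We call a family *local* if it has the form

$$
T_t(g)=\{x\in X:(t,x,Jg(x))\in\Sigma\}. \tag{3}
$$

Here $X\subset\mathbb R^d$ is compact, convex and semialgebraic, and $\Sigma$ is definable. The operator $J$ maps $B$ linearly to vector-valued holomorphic functions on a fixed complex neighborhood of $X$ that are real at real points. It is required to be continuous for locally uniform convergence.

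The first step is to rewrite (3) so that constant shifts are among the available perturbations.

**Lemma 3.3.** *For such $X$ and $J$, there are an integer $k\ge1$ and an operator $\Lambda$ of the same kind, with $k$ components, such that*

$$
Jg=\sum_{i=1}^k(\Lambda g)_i\,Jb_i\quad\text{near }X\text{ for all }g\in B,
$$

*and $\Lambda b_i$ is the constant $i$th unit vector for $i\le k$.*

*Proof.* Choose complex $\varepsilon$-neighborhoods $W_2\Subset W_1$ of $X$, with $\operatorname{cl}W_1$ in the domain of the functions $Jg$. They are convex and invariant under conjugation.

The analytic sheaves generated by $Jb_1,\dots,Jb_k$, for $k=1,2,\dots$, form an increasing chain of coherent subsheaves of a free sheaf of finite rank. Such a chain is stationary over every compact set [7, Chapter 5]. Fix $k$ at which it is stationary over $\operatorname{cl}W_1$.

Each $Jg$ is a locally uniform limit of linear combinations of the $Jb_i$. Sections of a coherent subsheaf are closed under such limits [8, Chapter VI], so $Jg$ is a section of the $k$th sheaf over $W_1$. Since $W_1$ is Stein, Cartan's Theorem B [8, Chapter VII] gives holomorphic functions $h_i$ on $W_1$ with $Jg=\sum_{i\le k}h_iJb_i$. Averaging $h_i(x)$ with $\overline{h_i(\bar x)}$ makes them real at real points. They are square integrable on $W_2$.

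Let $\Lambda_0g$ be the solution $h$ of this equation on $W_2$ that has least $L^2$ norm among holomorphic solutions real at real points. The map $\Lambda_0$ is linear and has closed graph, so it is continuous. The operator

$$
\Lambda g:=\Lambda_0\Big(g-\sum_{i\le k}\langle g,b_i\rangle b_i\Big)+(\langle g,b_i\rangle)_{i\le k}
$$

has the required properties. ∎

Consequently, every local family has a *lifted form*

$$
T_t(g)=\{x:(t,x,\Lambda g(x))\in\Sigma^*\}, \tag{4}
$$

where the definable set $\Sigma^*$ consists of all $(t,x,p)\in(0,1)\times X\times\mathbb R^k$ with $(t,x,\sum_ip_iJb_i(x))\in\Sigma$. Apply Lemma 2.3 to $\Sigma^*$ with $r>d+k$, obtaining $\mathcal W$ and $\mathcal R$.

**Proposition 1.** *For a local family $T$, there is an open set $\mathcal U\subset B$ such that:*

(i) *for every $g\in B$, we have $g+\sum_{i\le k}c_ib_i\in\mathcal U$ for almost every $c\in\mathbb R^k$, and $\mu(\mathcal U)=1$;*

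(ii) *if $g\in\mathcal U$, then for all $(t,g')$ near $(0,g)$ with $t>0$, the manifold parametrized by $x\mapsto(t,x,\Lambda g'(x))$ is transversal to all strata of $\mathcal W$;*

(iii) *$T$ is stable at every $g\in\mathcal U$.*

*Proof.* Let $\mathcal U$ be the set of $g$ for which there are $\delta,\kappa>0$ with the following property. Whenever

$$
\|g'-g\|<\delta,\qquad y=(t,x,p)\in Y\in\mathcal W,\qquad 0<t<\delta,\qquad \|p-\Lambda g'(x)\|<\delta,
$$

the linear map

$$
T_yY\cap\ker dt\to\mathbb R^k,\qquad (0,u,v)\mapsto v-D(\Lambda g')(x)u \tag{5}
$$

sends the closed unit ball onto a set containing the closed ball of radius $\kappa$. The set $\mathcal U$ is open.

Part (i). Suppose that $0$ is a regular value of $(0,x,p)\mapsto p-\Lambda g(x)$ on every $R\in\mathcal R$. We claim that $g\in\mathcal U$.

Otherwise the property fails for $\delta=\kappa=1/j$ at some $g_j$ and $y_j$. After passing to a subsequence, all $y_j$ lie in one stratum $Y$, they converge to a point $y=(0,x,\Lambda g(x))$ of some $R\in\mathcal R$, and $T_{y_j}Y\cap\ker dt\to\tau$. By Lemma 2.3(ii), $\tau\supset T_yR$. The limit of the maps (5) is surjective on $T_yR$, and hence on $\tau$. Therefore the images of the unit balls contain a fixed ball about the origin for large $j$, a contradiction.

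Now $\Lambda(g+\sum_ic_ib_i)=\Lambda g+c$, so Sard's theorem gives the first assertion. The first $k$ coordinates of $G$ have a density and are independent of the others. Fubini's theorem gives $\mu(\mathcal U)=1$.

Part (ii) follows from the surjectivity of (5) and Lemma 2.3(i).

Part (iii). Choose $C$ with $\sup_X\|\Lambda h\|\le C\|h\|$ for $h\in B$. Fix $t<\min(\delta,t_0)$. Take $g',g''$ within distance $\delta$ of $g$, and so close to $g$ that $C\|g'-g''\|<\delta$. On the closed set $A:=\{(x,p):(t,x,p)\in\operatorname{cl}\Sigma^*\}$, define

$$
\rho(x,p):=\|p-\Lambda g'(x)\| .
$$

Let $x_0\in T_t(g'')$ and $a_0:=(x_0,\Lambda g''(x_0))\in A$. Let $a=(x,p)$ minimize $\rho+\frac\kappa2\|\cdot-a_0\|$ over $A$. Then

$$
\rho(a)+\tfrac\kappa2\|a-a_0\|\le\rho(a_0)\le C\|g'-g''\|<\delta .
$$

Suppose $\rho(a)>0$. The slice at level $t$ of the stratum through $(t,a)$ is a manifold. By the property of (5), it contains a curve starting at $a$ with speed at most one along which $\rho$ has derivative $-\kappa$. This contradicts minimality.

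Hence $(t,x,\Lambda g'(x))\in\operatorname{cl}\Sigma^*$. By part (ii) and Lemma 2.3(iii), $x\in\operatorname{cl}T_t(g')$. Thus

$$
d(x_0,T_t(g'))\le\frac{2C}{\kappa}\|g'-g''\| .
$$

Exchanging $g'$ and $g''$ completes the proof. ∎

**Theorem 3.4.** *Let Assumption 3.1 hold. For every observable $\omega$, the families $\mathcal F^\omega$ and $\mathcal M^\omega$ are stable at $\mu$-almost every $g$.*

*Proof.* Feasibility and M-stationarity are semialgebraic conditions on $z$ and on the values and first derivatives of the data at $z$. Hence $\mathcal F$ and $\mathcal M$ are local, with $X=Z$ and $Jg=(g,Dg)$. The families $\mathcal F^\omega$ and $\mathcal M^\omega$ are local on the product of $Z$ with a cube containing the range of $\omega$. Apply Proposition 1. ∎

### 3.2. Optimal solutions

Global optimality is not a local condition. We treat it by comparing the objective values at pairs of critical points.

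Use the lifted form (4) of $\mathcal F$ and its stratification $\mathcal W$. Write $f_{t,g}$ for the first component of $\varphi_P+tg$. For $z\in\mathcal F_t(g)$, let $Y$ be the stratum containing $y=(t,z,\Lambda g(z))$. Call $z$ *critical* if

$$
\nabla f_{t,g}(z)^Tu=0\quad\text{for all }u\text{ with }(0,u,D(\Lambda g)(z)u)\in T_yY .
$$

The sets $\mathcal C_t(g)$ of critical points form a local family, with $Jg=(g,Dg,\Lambda g,D\Lambda g)$.

**Theorem 3.5.** *Let Assumption 3.1 hold and let $\omega$ be an observable. For $\mu$-almost every $\bar g$:*

(i) *$\mathcal S^\omega$ is stable at $\bar g$;*

(ii) *there is an open ball $U$ about $\bar g$ such that, for all small $t>0$, the set $\{(g,z):g\in U,\ z\in\mathcal S_t(g)\}$ is a relatively open and closed subset of $\{(g,z):g\in U,\ z\in\mathcal C_t(g)\}$.*

*Proof.* The family

$$
\mathcal O_t(g):=\{(z,z')\in\mathcal C_t(g)\times\mathcal C_t(g):f_{t,g}(z)<f_{t,g}(z')\}
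$$

is local on $Z\times Z$. Apply Proposition 1 to $\mathcal F$, $\mathcal C^\omega$ and $\mathcal O$. For almost every $\bar g$, we obtain an open ball $U$ and $\delta,L>0$ such that, for $t<\delta$, these three families are $L$-Lipschitz on $U$ and Proposition 1(ii) holds on $U$ for $\mathcal F$. Fix $t<\delta$ and omit it from the notation. If $\mathcal F$ is empty at one point of $U$, it is empty throughout $U$ and there is nothing to prove. Assume that it is nonempty.

Let $g\in U$. By transversality, the preimages of the strata contained in $\Sigma^*$ partition $\mathcal F(g)$ into finitely many definable $C^1$ manifolds. The set $\mathcal C(g)$ consists of the critical points of $f_g$ on these manifolds. Hence $\mathcal S(g)\subset\mathcal C(g)$, and $f_g$ takes finitely many values on $\mathcal C(g)$ by Lemma 2.2(iii).

The set $\mathcal D(g):=\mathcal C(g)\setminus\mathcal S(g)$ is the projection of $\mathcal O(g)$ onto its second factor. It therefore depends continuously on $g\in U$. Since there are finitely many critical values and $f_g$ is uniformly continuous on $Z$, there is $\eta>0$ such that

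$$
\|z-z'\|>3\eta\qquad\text{for all }z\in\mathcal S(g),\ z'\in\mathcal D(g). \tag{6}
$$

Continuity of the compact-valued map $\mathcal F$ implies upper semicontinuity of $\mathcal S$. Thus, for $g'$ near $g$,

$$
\operatorname{dist}_D(\mathcal S(g'),\mathcal S(g))<\eta,\qquad \operatorname{dist}_D(\mathcal D(g'),\mathcal D(g))<\eta . \tag{7}
$$

By (6) and (7), if $z\in\mathcal C(g)$, $z'\in\mathcal C(g')$ and $\|z-z'\|<\eta$, then $z\in\mathcal S(g)$ if and only if $z'\in\mathcal S(g')$. This proves (ii). It also shows that, for $g'$ sufficiently near $g$,

$$
\operatorname{dist}_H(\mathcal S^\omega(g),\mathcal S^\omega(g'))\le\operatorname{dist}_H(\mathcal C^\omega(g),\mathcal C^\omega(g'))\le L\|g-g'\| .
$$

The neighborhood on which this holds may depend on $g$ and $t$, but $L$ does not. By compactness, any segment in $U$ can be divided into finitely many pieces to which the estimate applies. Summing over them shows that $\mathcal S^\omega$ is $L$-Lipschitz on $U$, which proves (i). ∎

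### 3.3. Exact orders of the errors

We consider the four errors

$$
e(t,g)=V_t(g)-V_P\qquad\text{and}\qquad e(t,g)=\operatorname{dist}_D(T_t(g),T_P),\quad T\in\{\mathcal F,\mathcal S,\mathcal M\}. \tag{8}
$$

For the first error we put $T=\mathcal S$.

**Theorem 3.6.** *Let Assumption 3.1 hold, let $e$ be one of the errors (8), and suppose $T_P\ne\emptyset$. There is a finite set $\Gamma$ of nonnegative rational numbers such that $\mu$-almost every $g$ satisfies one of the following, where always $t>0$:*

(i) *$T_t(g')=\emptyset$ for all $(t,g')$ near $(0,g)$;*

(ii) *$T_t(g')\ne\emptyset$ and $e(t,g')=0$ for all $(t,g')$ near $(0,g)$;*

(iii) *there are $\gamma\in\Gamma$ and a real number $c\ne0$ such that $e(t,g')/t^\gamma\to c$ as $(t,g')\to(0,g)$.*

*Proof.* Whenever $T_t(g)\neq\emptyset$,

$$
e(t,g)=\sup\{u(t,z,g(z)):z\in T_t(g)\},
$$

where $u(t,z,v)=f_P(z)+tv_1-V_P$ for the first error and $u(t,z,v)=d(z,T_P)$ for the others. Put $\chi(v):=v/(1+\|v\|)$. For almost every $g$, the conclusions of Theorems 3.4 and 3.5 hold for all of the countably many observables $\operatorname{sign}u$ and $\chi(u/t^\gamma)$, $\gamma\in\mathbb Q$. Fix such a $g$.

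*Step 1: the alternatives.* The family $t\mapsto T_t(g)$ is definable. If it is empty for all small $t$, stability gives (i). Otherwise it is nonempty for all small $t$, and $e(\cdot,g)$ is definable and bounded there.

Suppose that $e(t,g)=0$ for all small $t$. The function $u$ is either nonnegative or constant on $T_t(g')$, so the supremum of $\operatorname{sign}u$ is $\operatorname{sign}e(t,g')$. By stability, this integer is a Lipschitz function of $g'$ on a ball independent of $t$. It is therefore zero there, which gives (ii).

In the remaining case, Lemma 2.2(i) gives $e(t,g)/t^\gamma\to c\ne0$ for some rational $\gamma\ge0$. Since $\chi$ is increasing and continuous on $\mathbb R$, stability gives

$$
\big|\chi(e(t,g')/t^\gamma)-\chi(e(t,g)/t^\gamma)\big|\le L\|g'-g\| .
$$

This proves the limit in (iii).

*Step 2: only finitely many exponents occur.* Let $T'=\mathcal C$ if $T=\mathcal S$, and $T'=T$ otherwise. Let $(\Lambda,\Sigma^*)$ now denote the lifted form of $T'$. Since $g$ is part of $Jg$, we have $g=\sum_{i\le k}(\Lambda g)_ib_i$ on $Z$. For $y=(z,p)$, put $u^*(t,y):=u(t,z,\sum_ip_ib_i(z))$.

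By Lemma 2.2(ii), partition

$$
\{(t,a,\eta,y):(t,y)\in\Sigma^*,\ \|y-a\|<\eta\}
$$

into finitely many definable sets with connected or empty fibers over $(t,a,\eta)$. Let $\rho_\nu(t,a,\eta)$ be the supremum of $u^*(t,\cdot)$ on the fiber of the $\nu$th set, with value zero on empty fibers. These functions are finite and definable. Let $\Gamma$ collect the nonnegative exponents that Lemma 2.2(i) assigns to them. This finite set does not depend on $g$.

Suppose that the limit in (iii) holds at $g$ with exponent $\gamma$. Choose $t_j\downarrow0$ and $z_j\in T_{t_j}(g)$ such that $z_j\to\bar z$ and $u(t_j,z_j,g(z_j))/t_j^\gamma\to c$. Put $a:=(\bar z,\Lambda g(\bar z))$. For $y=(z,p)\in Z\times\mathbb R^k$, put

$$
g_y:=g+\sum_{i\le k}(p-\Lambda g(z))_i\,b_i .
$$

Then $g_y$ is continuous in $y$, $g_a=g$, and $\Lambda g_y(z)=p$. In particular, $(t,y)\in\Sigma^*$ if and only if $z\in T'_t(g_y)$, and $u^*(t,y)=u(t,z,g_y(z))$.

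Fix a small $\eta>0$. For small $t$, the set

$$
A_t:=\{y=(z,p):\|y-a\|<\eta,\ z\in T_t(g_y)\}
$$

is open and closed in $\{y:\|y-a\|<\eta,\ (t,y)\in\Sigma^*\}$. This is trivial if $T'=T$ and follows from Theorem 3.5(ii) otherwise. So $A_t$ is a union of the connected fibers above. If it is nonempty, then $\sup_{A_t}u^*(t,\cdot)$ equals one of the numbers $\rho_\nu(t,a,\eta)$.

For $\eta$ and $t$ small and $y\in A_t$, Step 1 gives

$$
u^*(t,y)\le e(t,g_y)\le(c+|c|/2)t^\gamma .
$$

For large $j$, the set $A_{t_j}$ contains $(z_j,\Lambda g(z_j))$, where $u^*\ge(c-|c|/2)t_j^\gamma$. Hence, along a subsequence and for a fixed $\nu$,

$$
\big|\rho_\nu(t_j,a,\eta)/t_j^\gamma-c\big|\le|c|/2 .
$$

It follows that $\gamma\in\Gamma$. ∎

## 4. Discrete approximation

Let $\xi^1,\xi^2,\dots$ be iid with distribution $P$. Denote by $\mathcal F_N,\mathcal S_N,\mathcal M_N,V_N$ the objects of the SAA problem based on the first $N$ observations. Its data are $\varphi_P+t_NG_N$, where

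$$
t_N:=N^{-1/2},\qquad G_N:=N^{-1/2}\sum_{i=1}^N(\varphi(\cdot,\xi^i)-\varphi_P)\in B\quad\text{almost surely}.
$$

As maps of the data, the three sets have Borel graphs with $\sigma$-compact sections. The quantities below are therefore measurable.

For each $g\in B$, Lemma 2.2(iv) gives the Hausdorff limits

$$
T_0(g):=\lim_{t\downarrow0}\operatorname{cl}T_t(g),\qquad T\in\{\mathcal F,\mathcal S,\mathcal M\}.
$$

Moreover, $V_t(g)$ converges to $V_0(g):=\inf\{f_P(z):z\in\mathcal F_0(g)\}$.

**Theorem 4.1.** *Let Assumption 3.1 hold. Then*

$$
(\mathcal F_N,\ \mathcal S_N,\ \operatorname{cl}\mathcal M_N,\ V_N)\ \longrightarrow\ (\mathcal F_0(G),\ \mathcal S_0(G),\ \mathcal M_0(G),\ V_0(G))
$$

*in distribution, with the Hausdorff distance on the sets and with values in $\mathbb R\cup\{+\infty\}$ for the last component. In particular, the probability that the SAA problem is feasible converges.*

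*Proof.* By the central limit theorem in Hilbert space [12, Chapter 10], $G_N\to G$ in distribution in $B$. By Skorokhod's representation theorem, we may assume that $G_N\to G$ almost surely. By Theorems 3.4 and 3.5, each of the three families $T$ is almost surely stable at $G$. Hence, for large $N$,

$$
\operatorname{dist}_H(T_{t_N}(G_N),T_0(G))\le L(G)\|G_N-G\|+\operatorname{dist}_H(T_{t_N}(G),T_0(G))\to0 .
$$

The objective functions converge uniformly on $Z$ to $f_P$, so $V_N\to V_0(G)$ as well. The last assertion holds because $\emptyset$ is isolated. ∎

The next result shows that convergence always has an exact order.

**Theorem 4.2.** *Let Assumption 3.1 hold. Let $e_N=V_N-V_P$ with $\mathcal F_P\ne\emptyset$, or let $e_N=\operatorname{dist}_D(T_N,T_P)$ with $T\in\{\mathcal F,\mathcal S,\mathcal M\}$ and $T_P\ne\emptyset$. Exactly one of the following holds:*

(a) *$e_N$ converges in distribution to a limit, possibly infinite, that is not almost surely zero;*

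(b) *$\operatorname{Prob}(e_N=0)\to1$;*

(c) *for some rational $\alpha>0$, $N^\alpha e_N$ converges in distribution to a finite random variable that is not almost surely zero.*

*If $e_N=\operatorname{dist}_D(T_N,T_P)$ satisfies (c) and $T_P=\{\bar z\}$, then $N^\alpha(\operatorname{cl}T_N-\bar z)$ converges in distribution to a random compact set, which may be empty.*

*Proof.* Use the same Skorokhod representation and apply Theorem 3.6 at $g=G$. In its case (ii), $e_N=0$ for large $N$. In its case (i), $e_N$ is eventually $+\infty$ for the optimal value and eventually $0$ for a deviation. In its case (iii),

$$
e_N=c(G)\,N^{-\gamma(G)/2}(1+o(1)),\qquad c(G)\ne0,\quad\gamma(G)\in\Gamma . \tag{9}
$$

Thus $e_N$ converges almost surely. If the limit is nonzero with positive probability, (a) holds.

Assume that the limit is almost surely zero. If the event on which (9) holds has probability zero, then (b) holds. Otherwise, since $\Gamma$ is finite, there is a least $\gamma_0\in\Gamma$ that occurs with positive probability, and $\gamma_0>0$. Put $\alpha=\gamma_0/2$. Then $N^\alpha e_N$ converges almost surely, to $c(G)$ on the event $\{\gamma(G)=\gamma_0\}$ and to zero elsewhere. This is (c). The three cases exclude one another.

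For the last assertion, use the observable $\omega=\chi((z-\bar z)/t^{2\alpha})$. As in the proof of Theorem 4.1, the sets $\chi(N^\alpha(\operatorname{cl}T_N-\bar z))$ converge almost surely. Since $N^\alpha e_N$ is almost surely bounded, they stay in a compact subset of the open unit ball, where $\chi^{-1}$ is uniformly continuous. ∎

We can now describe consistency entirely in terms of perturbations of $P$. Let $L^2_0(P)$ be the space of square integrable functions with mean zero, and let $V_Q$ be the optimal value of (1) under the distribution $Q$.

**Corollary 1.** *Let Assumption 3.1 hold and $\mathcal F_P\ne\emptyset$. Then $V_N\to V_P$ in probability if and only if the set*

$$
\Theta:=\Big\{\theta\in L_0^2(P):\ \theta\text{ is bounded and }\lim_{t\downarrow0}V_{(1+t\theta)P}=V_P\Big\}
$$

*is dense in $L^2_0(P)$.*

*Proof.* Let $\mathcal U$ be the set of Proposition 1 for $\mathcal F$. Letting $t\downarrow0$ in Definition 3.2 shows that $\mathcal F_0$, and hence $V_0$, is continuous on $\mathcal U$. Since $\mu$ has full support, Theorem 4.1 shows that consistency is equivalent to $V_0=V_P$ on $\mathcal U$.

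The linear map $\theta\mapsto g_\theta$ in (2) is continuous on $L^2_0(P)$. Its range contains each $b_i$, as the choice $\theta=\sigma_i^{-2}\langle\varphi(\cdot,\xi)-\varphi_P,b_i\rangle$ shows. By Proposition 1(i), the preimage of $\mathcal U$ is open and dense.

If $V_0=V_P$ on $\mathcal U$, then $\Theta$ contains all bounded functions in this preimage, so it is dense. Conversely, if $\Theta$ is dense, then $V_0=V_P$ on a dense subset of $B$, and by continuity on all of $\mathcal U$. ∎

In the following examples, the components of $\xi$ are independent and uniform on $[-1,1]$, and $\bar\xi$ is the sample mean.

**Example 1** (the exponent in (9) can be random). Minimize $z$ over $[-1,1]$ subject to $\min\{z-\mathbb E\xi_1,\ z^3-\mathbb E\xi_2\}=0$. Then $V_N=\max\{\bar\xi_1,\bar\xi_2^{1/3}\}$. The orders $N^{-1/6}$ and $N^{-1/2}$ each occur with limiting probability $1/2$, and $\alpha=1/6$.

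**Example 2** (the limit set can be random). Minimize $-z_1+\mathbb E(z_2-\xi)^2$ over $[-2,2]^2$ subject to $\min\{z_1,z_2\}=0$. Then $\mathcal M_N=\{(2,0),(0,\bar\xi)\}$ if $\bar\xi\ge0$, and $\mathcal M_N=\{(2,0)\}$ otherwise. The true M-stationary point $(0,0)$ belongs to the limit set with probability $1/2$.

**Example 3** (smoothness is not enough). Let $1=a_0>a_1>\cdots>0$ with $a_{j+1}/a_j\to0$. Let $h$ be a $C^\infty$ function whose zero set is $\{0\}\cup\bigcup_j[a_{2j+1},a_{2j}]$. On $Z=[-1,1]$, impose $h(z)=0$ and $z-\mathbb E\xi=0$, which is (1) with $l=1$. Take $N_j=\lceil1/(a_ja_{j+1})\rceil$. By the central limit theorem, the probability of feasibility at sample size $N_j$ tends to $1/2$ along even $j$ and to $0$ along odd $j$. So Theorem 4.1 fails for $C^\infty$ data.

**Remark 1.** The proofs use only that feasibility is a closed semialgebraic condition on the values of the data, and that stationarity is a semialgebraic condition on their values and derivatives. The results therefore also hold for C- and S-stationary points, and for analytic programs with expectation inequalities or semidefinite constraints.

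## 5. Undecidability of consistency

One might hope to replace the condition in Corollary 1 by a constraint qualification that can be checked in finitely many steps. We show that this is impossible.

Fix an integer $k$. Let $P$ be uniform on $\Xi=[-1,1]^k\times[-1,1]^2$, write $\xi=(\xi',\xi'')$, and put $\psi(x,\xi):=\exp(x^T\xi'')\,\xi'$. For $z=(x,p,w)\in\mathbb R^2\times\mathbb R^k\times\mathbb R^l$, let

$$
f=0,\qquad F_i(z,\xi)=(w_i,\ p-\psi(x,\xi)),\quad i=1,\dots,l . \tag{10}
$$

The expected constraint functions $(w_i,p)$ are linear. Assumption 3.1 holds for every nonempty polytope $Z$.

**Theorem 5.1.** *There is an integer $k$ with the following property. No algorithm, given $l$ and a rational polytope $Z$ for which problem (1) with data (10) is feasible, distinguishes between these two cases, even when one of them is known to hold:*

(I) *the problem is feasible for every distribution on $\Xi$;*

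(II) *there is a finitely supported $Q$ such that the problem is infeasible under $(1-t)P+tQ$ for all $0<t\le1$, and $\lim_N\operatorname{Prob}(\mathcal F_N=\emptyset)>0$.*

*In particular, consistency of $V_N$ and feasibility under all distributions near $P$ are both undecidable.*

*Proof.* By the Novikov–Boone theorem, some finitely presented group has an unsolvable word problem. Every finitely presented group is the fundamental group of a finite simplicial complex; see [20] for both facts. Hence there is a finite complex $K$, with vertices $1,\dots,k$, for which no algorithm decides whether a given closed edge path is contractible. Realize $K$ in the standard simplex of $\mathbb R^k$.

Let $v_1,\dots,v_r,v_1$ be a closed edge path. By repeating vertices, assume $r\ge4$. Divide the boundary of $X:=[0,1]^2$ into consecutive closed segments $I_1,\dots,I_r$ with rational endpoints. Let $\Pi\subset X\times\mathbb R^k$ be the union of the following polyhedra:

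- $\{p\le0\}$;
- $\{p_i\ge0\text{ for all }i\in\sigma\}$, for each nonempty vertex set $\sigma$ that is not a simplex of $K$;
- $\{x\in I_j,\ p_{v_j}\le0\}$, for $j=1,\dots,r$.

Write them as $\{A_i(x,p)\le a_i\}$, $i=1,\dots,l$. Let $\beta>0$ be a rational upper bound for all components of $A_i(x,p)-a_i$ on $X\times[-8,8]^k$, and put

$$
Z:=\{(x,p,w)\in X\times[-8,8]^k\times[0,\beta]^l:\ A_i(x,p)-a_i\le w_i\mathbf 1\text{ for all }i\}.
$$

Since $|\psi_i|\le e^2<8$ on $X\times\Xi$, the problem is feasible under $Q$ exactly when the graph of $x\mapsto\mathbb E_Q\psi(x,\xi)$ meets $\Pi$. In particular, it is feasible under $P$.

Say that a continuous map $h:X\to\mathbb R^k$ *avoids* $\Pi$ if its graph misses $\Pi$. This means that $\max_ih_i(x)>0$ and $\{i:h_i(x)\ge0\}$ is a simplex for all $x$, and that $h_{v_j}>0$ on $I_j$ for all $j$. We claim that such a map exists if and only if the path is contractible.

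Suppose $h$ avoids $\Pi$. Its normalized positive part $\hat h:=h^+/\sum_ih_i^+$ maps $X$ continuously into $K$. Parametrize the path by a map $\lambda:\partial X\to K$ that equals the vertex $v_j$ on $I_j$, except on short arcs around the endpoints. Choose the arc on which $\lambda$ moves from $v_j$ to $v_{j+1}$ so short that $h_{v_j}$ and $h_{v_{j+1}}$ are positive on it. Then $\lambda(x)$ and $\hat h(x)$ always lie in a common simplex. The linear homotopy joins $\lambda$ to $\hat h|_{\partial X}$ within $K$, so $\lambda$ is contractible.

Conversely, suppose that the path is contractible. Parametrize it so that its $v_j$th coordinate is at least $1/2$ on $I_j$, and extend it to a continuous map $\hat h:X\to K$. Then $h:=\hat h-\frac1{4k}\mathbf 1$ avoids $\Pi$. This proves the claim.

If the path is not contractible, the claim gives (I).

If it is contractible, the maps avoiding $\Pi$ form a nonempty open subset of $C(X,\mathbb R^k)$ that is invariant under multiplication by positive numbers. The span of the functions $\psi(\cdot,\xi)$ is dense in $C(X,\mathbb R^k)$, because differentiation in $\xi''$ at zero produces all monomials. Also, $-\psi(\cdot,(\xi',\xi''))=\psi(\cdot,(-\xi',\xi''))$. Hence $\mathbb E_Q\psi$ avoids $\Pi$ for some finitely supported $Q$. So does $t\,\mathbb E_Q\psi$, which is the mean of $\psi$ under $(1-t)P+tQ$.

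Since $P$ has full support and $\varphi$ is continuous in $\xi$, the direction $\mathbb E_Q\varphi-\varphi_P$ belongs to $B$. For all $g$ in a neighborhood of this direction in $B$, we have $\mathcal F_t(g)=\emptyset$ for every $t$. This neighborhood has positive $\mu$-measure, so Theorem 4.1 gives (II).

An algorithm distinguishing (I) from (II) would therefore decide contractibility of edge paths in $K$, which is impossible. ∎
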